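# Robust matrix completion via $\ell_q$ optimization at the optimal sampling and corruption rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times n$ matrix of rank $r$ and coherence $\mu$ from a random sample of its entries, some of which are falsified by an adversary who knows both the matrix and the sample. Every method needs order $\mu rn\log n$ samples, and none tolerates more than a fraction of order $1/(\mu r)$ of false observations in each row and column. We prove that these two limits are attained together. The estimator minimizes a Schatten-$q$ penalty plus an entrywise $\ell_q$ loss. It is exact for all $0\le q\le 1$ at once, from the semidefinite program at $q=1$ to rank plus $\ell_0$ minimization at $q=0$, with no dependence on the condition number. The best earlier guarantee that we know of at this corruption rate needs order $\mu^2r^2n$ samples, up to logarithms, and errors that are independent of the sample. For arbitrary additional errors we prove a recovery bound that is sharp up to a universal constant.

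## 1 Introduction

Many learning tasks, collaborative filtering among them, require estimating a low-rank matrix $M\in\mathbb R^{n\times n}$, $n\ge 2$, from observations

$$Y_{ij}=M_{ij}+Z_{ij},\qquad (i,j)\in O, \tag{1}$$

where $O$ is a small set of positions and the errors $Z_{ij}$ may be arbitrarily large. Let $M=U\Sigma V^\top$ be a compact singular value decomposition of rank $r\ge1$. Our only assumption on $M$ is standard incoherence, namely that the rows of $U$ and $V$ satisfy

$$\|U_i\|_2^2\le \nu,\qquad \|V_j\|_2^2\le\nu,\qquad\text{where } \nu:=\mu r/n. \tag{2}$$

Call a row or a column a *line*, and call a set of positions *$d$-sparse* if it meets every line at most $d$ times. A sample $\Omega$ contains each position independently with probability $p$. After seeing $M$ and $\Omega$, an adversary chooses the errors $Z$, a $d$-sparse set $\Gamma$, and the observed set $O$, subject to

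$$\Omega\subseteq O\cup\Gamma. \tag{3}$$

In the exact recovery problem, $Z$ vanishes outside $\Gamma$. Thus the adversary may falsify or hide $d$ entries in each line, and may reveal any number of further correct entries.

Two obstacles apply to every method. Even without errors, $p$ must be at least of order $\nu\log n$ [5]. Moreover, $d$ must be at most of order $p/\nu$, which is a fraction $1/(\mu r)$ of the $pn$ samples in a typical line (see Proposition 3). We ask whether recovery is possible when both quantities are at their limits.

### 1.1 Convex Optimization Problems

The standard estimator for (1) is the semidefinite program

$$(\mathrm P_{1,\lambda})\qquad \min_X\ \|X\|_*+\lambda\sum_{(i,j)\in O}|Y_{ij}-X_{ij}|.$$

Each obstacle is well understood when the other is absent. Without errors, nuclear norm minimization [4] succeeds with $O(\mu rn\log^2n)$ samples [7], and with $O(\mu rn\log n\log(\mu r))$ samples [13]. The optimal order $\mu rn\log n$ was recently reached in [15, 27]. When all entries are observed, errors in arbitrary positions were treated in [6, 17], and $d$ of order $n/(\mu r)$ is tolerated.

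Less is known when entries are both missing and false. Randomly located errors can occupy a constant fraction of the sample, under an additional joint incoherence bound on the entries of $UV^\top$ [3, 19]. Chen et al. [8] allow an arbitrary error pattern that is fixed before sampling. They also assume joint incoherence, and their tolerated fraction shrinks with $p$. Under (2) alone, the iterative methods of [9, 28] use at least order $\mu^2r^2n$ samples. Of these, Cherapanamjeri, Gupta and Jain [9] tolerate the optimal fraction of order $1/(\mu r)$. Both analyses take the error pattern to be independent of the sample.

### 1.2 Nonconvex $\ell_q$ Problems

For $0\le q\le1$, with the convention $0^0=0$, consider

$$(\mathrm P_{q,\lambda})\qquad \min_X\ \sum_l\sigma_l(X)^q+\lambda\nu^{1-q}\sum_{(i,j)\in O}|Y_{ij}-X_{ij}|^q .$$

The factor $\nu^{1-q}$ is a normalization that lets one value of $\lambda$ serve every $q$. The case $q=0$ is the rank plus $\ell_0$ problem from which the convex program was derived [26]. Intermediate exponents were proposed in [23, 24]. The exponent $q=2/D$ also arises from weight decay when the low-rank part is a product of $D$ matrices and the error is an entrywise product of $D$ matrices; see [12] for these induced penalties and [29] for a two-layer model of this kind.

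We know of no exact recovery theorem for $(\mathrm P_{q,\lambda})$ with $q<1$ in the present model. For measurements that recover *all* matrices of rank $r$, a null space property transfers guarantees from $q=1$ to $q<1$ [14]. Entrywise sampling lacks this property, because its null space contains matrices of rank one [18]. For a single matrix the transfer is false (Example 1).

### 1.3 Contributions of This Paper

We show that there are universal constants $c_1,c_2$ such that, if

$$p\ge c_1\frac{\mu r\log n}{n}\qquad\text{and}\qquad d\le \frac{pn}{4c_2\,\mu r},$$

then, with probability at least $1-n^{-10}$, the matrix $M$ is the unique solution of $(\mathrm P_{q,\lambda})$ with $\lambda=c_2\nu/p$. This holds for every $q\in[0,1]$ and every choice of the adversary (Theorem 2). For $q=1$, a convex program therefore removes the surplus factor $\mu r$ and the extra logarithms in [9], and does so against a stronger adversary.

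We also bound the effect of arbitrary errors outside $\Gamma$ (Corollary 2). For $q=0$, any $m$ further errors, whatever their sizes and positions, damage only $O(m\nu/p)$ lines of the estimate. Proposition 3 shows that these bounds are sharp. For $q<1$ our results concern global minimizers, and more generally all points whose objective is at most that of $M$. We do not give an efficient algorithm for finding them.

The proof has two parts. A diagonal rescaling reduces all concave penalties to one restricted condition on $\Omega$. A compression argument then verifies this condition uniformly over a cone of matrices, which is why the errors may depend on $\Omega$.

Several ingredients come from earlier work. We split the loss by subadditivity as in the usual $\ell_q$ cone argument; see, e.g., [20, Propositions 3 and 4]. Reducing concave functions to the functions $\min\{s,t\}$ is standard [14], as is adding a quadratic to convexify a penalty [22]. Our rescaling is a Sinkhorn-type relative of the row reweighting in [11]. The compression argument combines sample compression [21], multiscale approximation in the spirit of [16], and Christiano's observation [10] that $\log\det$ is strongly concave with respect to single entries.

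Section 2 introduces the restricted condition, Section 3 derives recovery bounds from it, and Section 4 treats random sampling.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The $i$-th row of $A$ is $A_i$, and $\|A\|_{2,1}:=\sum_i\|A_i\|_2$. We set $H^\perp:=(I-UU^\top)H(I-VV^\top)$. For an integer $k\ge1$, let $e_k(H)$ be the least Frobenius norm that remains after fewer than $k$ lines of $H$ are set to zero. In particular, $e_1(H)=\|H\|_F$.

## 2 A Restricted Compatibility Condition

Let $\|H\|_\flat$ be the largest Euclidean norm of a line of $H$, a norm used for matrix completion in [7]. We pair it with the norm

$$\|H\|_\sharp:=\min\{\|R\|_{2,1}+\|C^\top\|_{2,1}:\ H=R+C\}.$$

**Definition 1.** The *compatibility modulus* of a set $\Omega$ of positions is

$$\phi(\Omega):=\inf\left\{\frac{\sum_{(i,j)\in\Omega}\min\{|H_{ij}|,\sqrt\nu\|H\|_\flat\}}{\sqrt\nu\,\|H\|_\sharp}:\ H\ne0,\ \ \|H^\perp\|_*\le 24\sqrt\nu\,\|H\|_\sharp\right\}.$$

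**Remark 1.** Like the restricted eigenvalue and compatibility constants of sparse regression [2, 25], this modulus is an infimum over a cone. The cap in the numerator allows us to handle bounded losses. The modulus does not depend on the singular values of $M$.

**Lemma 1.** *Let $H\in\mathbb R^{n\times n}$.*

(i) *$\|H\|_F^2\le\|H\|_\flat\|H\|_\sharp$.*

(ii) *If $\bar U,\bar V\in\mathbb R^{n\times r}$ have operator norm at most $1$ and rows of norm at most $\sqrt\nu$, then $\|\bar U^\top H\bar V\|_*\le\sqrt\nu\|H\|_\sharp$.*

(iii) *There is a decomposition $H=E+AV^\top+UB^\top$ with*

$$\|E\|_*+\sqrt\nu\|A\|_{2,1}+\sqrt\nu\|B\|_{2,1}\le\|H^\perp\|_*+2\sqrt\nu\|H\|_\sharp .$$

(iv) *If $\Gamma$ is $d$-sparse, then $\sum_\Gamma|H_{ij}|\le d\,(\|H^\perp\|_*+2\sqrt\nu\|H\|_\sharp)$.*

*Proof.* Fix a decomposition $H=R+C$ attaining $\|H\|_\sharp$. For (i), apply the Cauchy–Schwarz inequality line by line to $\langle H,R\rangle+\langle H,C\rangle$.

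Expanding into terms of rank one gives

$$\|\bar U^\top R\|_*\le\sqrt\nu\|R\|_{2,1},\qquad \|C\bar V\|_*\le\sqrt\nu\|C^\top\|_{2,1}, \tag{4}$$

which implies (ii).

For (iii), take $A=RV$, $B=C^\top U$ and

$$E=H^\perp+UU^\top R(I-VV^\top)+(I-UU^\top)CVV^\top .$$

Then $\|A\|_{2,1}+\|B\|_{2,1}\le\|H\|_\sharp$. By (4) applied to $U$ and $V$, we also have $\|E\|_*\le\|H^\perp\|_*+\sqrt\nu\|H\|_\sharp$.

For (iv), let $G$ equal the sign of $H$ on $\Gamma$ and zero elsewhere. Its absolute row and column sums are at most $d$, so $\|G\|\le d$ and $\langle G,E\rangle\le d\|E\|_*$. Since $|(AV^\top)_{ij}|\le\sqrt\nu\|A_i\|_2$, we have $\langle G,AV^\top\rangle\le d\sqrt\nu\|A\|_{2,1}$. The term $UB^\top$ is symmetric, and (iii) gives the claim. ∎

The next lemma replaces an arbitrary matrix by one with bounded lines. A single number $h$ controls both the size of the new matrix and the number of altered lines.

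**Lemma 2.** *Let $H\in\mathbb R^{n\times n}$ and $t>0$. There are diagonal matrices $D_1,D_2$ with diagonal entries in $(0,1]$ such that*

$$\bar H:=D_1HD_2,\qquad h:=\sqrt\nu\|\bar H\|_\sharp,\qquad S_l:=\{i:(D_l)_{ii}<1\}$$

*satisfy*

$$\|\bar H\|_\flat\le\sqrt\nu\,t,\qquad \|\bar H\|_F^2\le th,\qquad \nu t|S_l|\le h\quad(l=1,2), \tag{5}$$

*and, for every integer $k\ge1$,*

$$h\ge\frac{\nu k}{4}\min\Big\{t,\frac{e_k(H)}{\sqrt{\nu k}}\Big\}. \tag{6}$$

*Proof.* Maximize

$$\nu t^2\Big(\sum_i\log u_i+\sum_j\log v_j\Big)-\sum_{i,j}u_iv_jH_{ij}^2$$

over $u,v\in(0,1]^n$. The function tends to $-\infty$ when any coordinate tends to zero, so a maximizer exists. Put $D_1=\operatorname{diag}(\sqrt{u_i})$ and $D_2=\operatorname{diag}(\sqrt{v_j})$.

Optimality in $u_i$ gives $u_i\sum_jv_jH_{ij}^2\le\nu t^2$, with equality if $u_i<1$. The same holds for columns. This proves the first inequality of (5). Together with Lemma 1(i), it also gives $\nu t^2|S_l|\le\|\bar H\|_F^2\le th$.

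For (6) we may assume $h<\nu kt/4$, so that $|S_1|+|S_2|<k/2$. Let $\bar H=R+C$ attain $\|\bar H\|_\sharp$. Assign to each row its norm in $R$ and to each column its norm in $C$. Fewer than $k/2$ lines receive more than $2\|\bar H\|_\sharp/k$. Delete these lines, the rows in $S_1$ and the columns in $S_2$. On the remaining positions $H=R+C$, and hence

$$e_k(H)^2\le 2\cdot\frac{2\|\bar H\|_\sharp}{k}\cdot\|\bar H\|_\sharp=\frac{4h^2}{\nu k}.$$

This implies (6). ∎

## 3 Recovery Bounds for Deterministic Sampling

In this section $\Omega$ is any fixed set. A *penalty* is a concave nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(s)>0$ for $s>0$. Define

$$\Phi_f(X):=\sum_lf(\sigma_l(X))+\lambda\nu\sum_{(i,j)\in O}f\Big(\frac{|Y_{ij}-X_{ij}|}{\nu}\Big).$$

For $f(s)=s^q$, this is the objective of $(\mathrm P_{q,\lambda})$. We begin with the capped nuclear norm $F_t(X):=\sum_l\min\{\sigma_l(X),t\}$. It does not increase when $X$ is multiplied on either side by a matrix of operator norm at most $1$.

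**Lemma 3.** *Let $t>0$ and let $X$ be a square matrix.*

(i) *$F_t(X)=\min_W\{t\operatorname{rank}W+\|X-W\|_*\}$, and some minimizer satisfies $\|X-W\|\le t$. In particular, $F_t$ is $1$-Lipschitz in the nuclear norm.*

(ii) *If $0\preceq G\preceq I$, then $F_t(GX)$ and $F_t(XG)$ are at least $F_t(X)-2t\operatorname{tr}(I-G)$.*

(iii) *For orthogonal projectors $P$ and $Q$,*

$$F_t(X)\ge F_t(PXQ)+\|(I-P)X(I-Q)\|_*-\frac{\|X-PXQ\|_F^2}{2t}.$$

*Proof.* (i) If $W$ has rank $m$, then $\|X-W\|_*\ge\sum_{l>m}\sigma_l(X)$ by the Eckart–Young–Mirsky theorem. The minimum is therefore attained by keeping the singular values of $X$ that exceed $t$.

(ii) Write $GX=W+E$ with $F_t(GX)=t\operatorname{rank}W+\|E\|_*$ and $\|E\|\le t$. Let $\Pi$ be the spectral projector of $G$ for the interval $[1/2,1]$, and let $G^+$ be the pseudoinverse of $\Pi G$. Since $G^+G=\Pi$,

$$X=\big[(I-\Pi)X+G^+W\big]+\big[\Pi E+(G^+-\Pi)E\big].$$

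Part (i) now yields

$$F_t(X)\le F_t(GX)+t\operatorname{rank}(I-\Pi)+t\|G^+-\Pi\|_* .$$

An eigenvalue $g$ of $G$ contributes $t$ to the last two terms if $g<1/2$, and $t(1/g-1)$ otherwise. In either case this is at most $2t(1-g)$. The bound for $XG$ follows by transposition.

(iii) We have $\min\{s,t\}=\varphi(s)+\psi(s)-s^2/(2t)$, where

$$\varphi(s)=\begin{cases}s,& s\le t,\\ (s^2+t^2)/(2t),& s>t,\end{cases}\qquad \psi(s)=\frac{\min\{s,t\}^2}{2t}.$$

The function $\varphi$ is convex and nondecreasing. By Ky Fan's inequalities and weak majorization [1], the function $X\mapsto\sum_l\varphi(\sigma_l(X))$ is convex. The matrix $PXQ+(I-P)X(I-Q)$ is the average of $X$ and $(2P-I)X(2Q-I)$, which have the same singular values. Since $\varphi(0)=0$ and $\varphi(s)\ge s$, it follows that

$$\sum_l\varphi(\sigma_l(X))\ge\sum_l\varphi(\sigma_l(PXQ))+\|(I-P)X(I-Q)\|_* .$$

Also $\psi(\sigma_l(X))\ge\psi(\sigma_l(PXQ))$ for every $l$, and $\|X\|_F^2=\|PXQ\|_F^2+\|X-PXQ\|_F^2$. Combining these three relations proves (iii). ∎

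The following proposition takes the place of the subgradient inequality for the nuclear norm. It holds for perturbations of every size.

**Proposition 1.** *In the notation of Lemma 2,*

$$F_t(M+H)\ge F_t(M)+\|\bar H^\perp\|_*-9h .$$

*Proof.* Put $\bar U=D_1U$, $\bar V=D_2V$ and

$$\bar X=D_1(M+H)D_2=\bar U\Sigma\bar V^\top+\bar H.$$

Let $P$ and $Q$ project onto the column spaces of $\bar U$ and $\bar V$. The matrix $\bar X-P\bar XQ=\bar H-P\bar HQ$ has squared Frobenius norm at most $th$, by (5). Lemma 3(iii) gives

$$F_t(M+H)\ge F_t(\bar X)\ge F_t(P\bar XQ)+\|(I-P)\bar H(I-Q)\|_*-h/2. \tag{7}$$

To bound the first term, let $G_1=\bar U^\top\bar U$ and $G_2=\bar V^\top\bar V$. Then $0\preceq G_l\preceq I$, and $\operatorname{tr}(I-G_l)\le\nu|S_l|\le h/t$ by (2) and (5). Moreover,

$$\bar U^\top(P\bar XQ)\bar V=G_1\Sigma G_2+\bar U^\top\bar H\bar V .$$

By Lemma 1(ii) and Lemma 3(i), (ii),

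$$F_t(P\bar XQ)\ge F_t(G_1\Sigma G_2)-h\ge F_t(M)-5h. \tag{8}$$

For the second term, note that $P$ and $UU^\top$ both have rank $r$. Therefore

$$\|P-UU^\top\|_F^2=2\|(I-P)U\|_F^2\le2\|U-\bar U\|_F^2\le 2\nu|S_1|\le 2h/t ,$$

and likewise $\|Q-VV^\top\|_F^2\le2h/t$. We replace the two projectors one at a time, using $\|AB\|_*\le\|A\|_F\|B\|_F$, and obtain

$$\|(I-P)\bar H(I-Q)-\bar H^\perp\|_*\le2\sqrt{2h/t}\,\sqrt{th}\le3h. \tag{9}$$

Substituting (8) and (9) into (7) proves the claim. ∎

We can now state the deterministic recovery bound.

**Theorem 1.** *Suppose that $\lambda\phi(\Omega)\ge12$ and $4\lambda d\le1$. Let $\Gamma$ be $d$-sparse, let (3) hold, and let $Z$ be arbitrary. For every penalty $f$, every matrix $X$ and every integer $k\ge1$,*

$$\Phi_f(X)-\Phi_f(M)\ge\frac{\nu k}{4}f\Big(\frac{e_k(X-M)}{\sqrt{\nu k}}\Big)-2\lambda\nu\sum_{O\setminus\Gamma}f\Big(\frac{|Z_{ij}|}{\nu}\Big). \tag{10}$$

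*In particular, if $Z$ vanishes outside $\Gamma$, then $M$ is the unique minimizer of $\Phi_f$.*

*Proof.* First let $f(s)=\min\{s,t\}$. Apply Lemma 2 to $H=X-M$, and put

$$g(z):=\nu f(|z|/\nu)=\min\{|z|,\nu t\},\qquad a:=\sum_\Omega g(H_{ij}),\qquad b:=\|\bar H^\perp\|_* .$$

By subadditivity, $g(Z_{ij}-H_{ij})-g(Z_{ij})$ is at least $-g(H_{ij})$, and it is also at least $g(H_{ij})-2g(Z_{ij})$. Use the first bound on $O\cap\Gamma$ and the second on $O\setminus\Gamma$. Since $\Omega\setminus\Gamma\subseteq O\setminus\Gamma$,

$$\sum_O\big[g(Z_{ij}-H_{ij})-g(Z_{ij})\big]\ge a-2\sum_\Gamma g(H_{ij})-2\sum_{O\setminus\Gamma}g(Z_{ij}). \tag{11}$$

At most $d(|S_1|+|S_2|)$ positions of $\Gamma$ lie in rescaled lines, and $H=\bar H$ at the other positions. By (5) and Lemma 1(iv),

$$\sum_\Gamma g(H_{ij})\le d\nu t(|S_1|+|S_2|)+\sum_\Gamma|\bar H_{ij}|\le d(b+4h). \tag{12}$$

Proposition 1, (11), (12) and $4\lambda d\le1$ give

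$$\Phi_f(X)-\Phi_f(M)+2\lambda\sum_{O\setminus\Gamma}g(Z_{ij})\ge b-9h+\lambda a-\frac{b+4h}{2}=\frac b2+\lambda a-11h .$$

We claim that the right side is at least $h$. This is clear if $h=0$ or $b>24h$. Otherwise $\bar H$ lies in the cone of Definition 1. Since $|\bar H_{ij}|\le|H_{ij}|$ and $\sqrt\nu\|\bar H\|_\flat\le\nu t$, we then have $a\ge\phi(\Omega)h$, so $\lambda a\ge12h$. This proves the claim, and (6) yields (10).

Now let $f$ be any penalty. Inequality (10) is linear in $f$ and involves its values at finitely many points $0=s_0<s_1<\dots<s_m$. Let $\gamma_l$ be the slope of the chord of $f$ over $[s_{l-1},s_l]$, and put $\gamma_{m+1}=0$. At these points,

$$f(s)=\sum_{l=1}^m(\gamma_l-\gamma_{l+1})\min\{s,s_l\}.$$

All the coefficients are nonnegative, so (10) holds for $f$. The last assertion follows by taking $k=1$. ∎

The next example shows that success at $q=1$ does not by itself imply success at smaller exponents.

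**Example 1.** Let $M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, with only the lower right entry unobserved. The completion with value $x$ has squared nuclear norm $9+x^2+2|x-4|$, so $M$ is the unique completion of least nuclear norm. Its singular values are $3$ and $1$, whereas $x=4$ gives $5$ and $0$. Since $\sqrt5<\sqrt3+1$, the matrix $M$ is optimal neither for $q=1/2$ nor for $q=0$.

## 4 Recovery Bounds for Random Sampling

We now show that $\phi(\Omega)$ is at least of order $p/\nu$ for a random sample. We approximate the level sets of each matrix in the cone by sets with short descriptions, and then take a union bound over descriptions. One potential function pays for all scales together, so only one factor $\log n$ appears.

Put $L=\lceil\log_2n\rceil$ and $\Lambda=\{1,4^{-1},\dots,4^{-L}\}$, so that $4^{-L}\le n^{-2}$. Let $\mathcal I$ be a finite set and let $\mathcal K\subseteq[-1,1]^{\mathcal I}$ be nonempty, compact and convex. A *potential of range $\rho$* is a continuous function $\Psi:\mathcal K\to[0,\rho]$ such that

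$$\Psi\Big(\frac{z+z'}2\Big)\le\frac{\Psi(z)+\Psi(z')}2-\|z-z'\|_\infty^2\qquad(z,z'\in\mathcal K). \tag{13}$$

A *record* is a pair $(v,u)$ with $v\in\mathcal I$ and $u\in2^{-L-1}\mathbb Z\cap[-1,1]$. A point $z$ *satisfies* this record if $|z_v-u|\le2^{-L-2}$. For a list $\mathcal R$ of records, let $\hat z(\mathcal R)$ minimize $\Psi$ among the points of $\mathcal K$ that satisfy all of them. The minimizer is unique by (13). If there is no such point, set $\hat z(\mathcal R)=0$.

**Lemma 4.** *Suppose that $\mathcal K$ has a potential of range $\rho$. For every $z\in\mathcal K$ there are lists $\mathcal R_0,\dots,\mathcal R_L$ with*

$$\|z-\hat z(\mathcal R_\ell)\|_\infty\le2^{-\ell}\quad(0\le\ell\le L),\qquad\sum_{\ell=0}^L4^{-\ell}|\mathcal R_\ell|\le3\rho .$$

*Proof.* Start with the empty list and run stages $\ell=0,\dots,L$. During stage $\ell$, as long as the current minimizer $\hat z$ has a coordinate with $|z_v-\hat z_v|>2^{-\ell}$, append a record $(v,u)$ that $z$ satisfies.

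The new minimizer $\hat z'$ has $|\hat z'_v-z_v|\le2^{-L-1}$, so $\|\hat z'-\hat z\|_\infty\ge2^{-\ell-1}$. The midpoint of $\hat z$ and $\hat z'$ satisfies the old list, so its potential is at least $\Psi(\hat z)$. Thus (13) gives

$$\Psi(\hat z')-\Psi(\hat z)\ge4^{-\ell}/2.$$

Every stage therefore ends, and the numbers $m_\ell$ of records appended in the stages satisfy $\sum_\ell4^{-\ell}m_\ell\le2\rho$. Let $\mathcal R_\ell$ be the list at the end of stage $\ell$. Then

$$\sum_\ell4^{-\ell}|\mathcal R_\ell|\le\frac43\sum_\ell4^{-\ell}m_\ell\le3\rho. \qquad ∎$$

We need potentials for two kinds of sets.

**Lemma 5.** (i) *The set $\mathcal K_V=\{Va/\sqrt\nu:\|a\|_2\le1\}$ has a potential of range $4$, and so does the analogous set $\mathcal K_U$.*

(ii) *The set of positive semidefinite $m\times m$ matrices with diagonal entries at most $1$ has a potential of range $32m$.*

*Proof.* (i) Take $\Psi(Va/\sqrt\nu)=4\|a\|_2^2$. The average of two values exceeds the value at the midpoint by $\|a-a'\|_2^2$. By (2), this is at least $\|V(a-a')/\sqrt\nu\|_\infty^2$.

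(ii) Take $\Psi(W)=32(m-\log\det(I+W))$. It lies in $[0,32m]$ because $0\le\log\det(I+W)\le\operatorname{tr}W\le m$. Given $W$ and $W'$, put

$$G=I+\tfrac12(W+W'),\qquad T=\tfrac12G^{-1/2}(W-W')G^{-1/2}.$$

Then $I\pm T\succ0$, and

$$\frac{\Psi(W)+\Psi(W')}2-\Psi\Big(\frac{W+W'}2\Big)=-16\log\det(I-T^2)\ge16\|T\|^2 .$$

On the other hand, $|W_{uv}-W'_{uv}|\le2\|T\|\sqrt{G_{uu}G_{vv}}\le4\|T\|$. This proves (13). ∎

**Lemma 6.** *There are an alphabet of at most $n^{11}$ symbols and a map from words to sets of positions, depending only on $U$, $V$ and $\nu$ and sending the empty word to the empty set, with the following property. Let*

$$H=E+AV^\top+UB^\top,\qquad\|E\|_*+\sqrt\nu\|A\|_{2,1}+\sqrt\nu\|B\|_{2,1}\le1 .$$

*Then there are weights $x_i,y_j\in\Lambda$ such that, with $w_{ij}:=\max\{x_i,y_j\}$,*

$$\sum_ix_i+\sum_jy_j\le9,\qquad|H_{ij}|\le3w_{ij}. \tag{14}$$

*Moreover, for each $\eta\in\Lambda$ there is a word of length $N_\eta$, with associated set $J_\eta$, such that*

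$$\{(i,j):H_{ij}^2>49\eta w_{ij}\}\subseteq J_\eta\subseteq\{(i,j):|H_{ij}|>\eta\},\qquad\sum_{\eta\in\Lambda}\eta N_\eta\le1272. \tag{15}$$

*Proof.* **Weights.** By the singular value decomposition, $E_{ij}=\langle\alpha_i,\beta_j\rangle$ for vectors with $\sum_i\|\alpha_i\|_2^2=\sum_j\|\beta_j\|_2^2=\|E\|_*$. Let $x_i$ be the least element of $\Lambda$ that is at least $\max\{\|\alpha_i\|_2^2,\sqrt\nu\|A_i\|_2\}$. Define $y_j$ in the same way from $\beta_j$ and $B_j$.

The weights sum to at most $8+2n4^{-L}\le9$. The three terms of $H_{ij}$ have absolute values at most $\sqrt{x_iy_j}$, $x_i$ and $y_j$. This proves (14). For $\kappa\in\Lambda$, let $\mathcal L_\kappa$ be the set of lines of weight at least $\kappa$. Then

$$\sum_{\kappa\in\Lambda}\kappa|\mathcal L_\kappa|\le\tfrac43\cdot9=12. \tag{16}$$

**Words.** Apply Lemma 4, with the potentials of Lemma 5, once to each of the following objects. Each object is assigned a *scale*.

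- For each row $i$, the vector $VA_i^\top/x_i\in\mathcal K_V$, with scale $x_i$.
- For each column $j$, the vector $UB_j^\top/y_j\in\mathcal K_U$, with scale $y_j$.
- For each $\kappa\in\Lambda$ with $\mathcal L_\kappa\ne\emptyset$, the Gram matrix $W^\kappa$ of the vectors $\alpha_i/\sqrt{x_i}$ and $\beta_j/\sqrt{y_j}$ indexed by $\mathcal L_\kappa$, with scale $\kappa$.

Fix $\eta\in\Lambda$. The word for $\eta$ has one symbol for each line in $\mathcal L_\eta$, which names the line, its weight and $\eta$. For each object of scale $\kappa\ge\eta$, the word also contains the records of its list $\mathcal R_\ell$, where $4^{-\ell}=\eta/\kappa$. Each record, labelled by its object, is one symbol.

There are at most $3n$ labels, $4n^2$ coordinates and $9n$ record values. The alphabet therefore has at most $108n^4+2n^3\le n^{11}$ symbols. An object of scale $\kappa$ whose potential has range $\rho$ contributes at most $3\rho\kappa$ to $\sum_\eta\eta N_\eta$. By (14) and (16),

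$$\sum_\eta\eta N_\eta\le12+12\cdot9+96\cdot12=1272 .$$

**Sets.** The word for $\eta$ determines $\mathcal L_\kappa$ for all $\kappa\ge\eta$. It also determines an approximation of each object of scale $\kappa\ge\eta$, with entrywise error at most $\sqrt{\eta/\kappa}$. We use these to approximate the three terms of $H_{ij}$.

If $x_i\ge\eta$, approximate $(AV^\top)_{ij}$ by $x_i$ times coordinate $j$ of the decoded vector for row $i$. Otherwise use zero. In both cases the error is at most $\sqrt{\eta x_i}$. Treat $(UB^\top)_{ij}$ symmetrically.

If $\kappa:=\min\{x_i,y_j\}\ge\eta$, approximate $E_{ij}$ by $\sqrt{x_iy_j}$ times the decoded entry of $W^\kappa$ for row $i$ and column $j$. Otherwise use zero. Since $x_iy_j=\kappa w_{ij}$, the error is at most $\sqrt{\eta w_{ij}}$ in both cases.

The sum $\hat H_{ij}$ of the three approximations satisfies $|\hat H_{ij}-H_{ij}|\le3\sqrt{\eta w_{ij}}$. Define

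$$J_\eta:=\{(i,j):\ w_{ij}\ge\eta,\ |\hat H_{ij}|>4\sqrt{\eta w_{ij}}\}.$$

We have $w_{ij}\ge\eta$ exactly when row $i$ or column $j$ is named in the word, and then $w_{ij}$ is the largest weight named for these two lines. Hence $J_\eta$ is a function of the word alone. Words that never arise are mapped to the empty set.

On $J_\eta$ we have $|H_{ij}|>\sqrt{\eta w_{ij}}\ge\eta$. Conversely, if $H_{ij}^2>49\eta w_{ij}$, then $w_{ij}\ge\eta$ by (14), and $|\hat H_{ij}|>4\sqrt{\eta w_{ij}}$. This proves (15). ∎

**Proposition 2.** *There are universal constants $c_1,c_2>0$ such that, if $p\ge c_1\nu\log n$, then*

$$\mathbb P\Big(\phi(\Omega)\ge\frac{12p}{c_2\nu}\Big)\ge1-n^{-10}.$$

*Proof.* For a fixed set $J$ we have $\mathbb E\,e^{-|J\cap\Omega|}\le e^{-p|J|/2}$. By Markov's inequality, the event $p|J|>2|J\cap\Omega|+2u$ has probability at most $e^{-u}$. Take $u=22N\log n$ for each of the at most $n^{11N}$ words of length $N\ge1$. Outside an event of probability $\sum_{N\ge1}n^{-11N}\le n^{-10}$, every word and its set $J$ satisfy

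$$p|J|\le2|J\cap\Omega|+44N\log n, \tag{17}$$

where $N$ is the length of the word. The rest of the proof is deterministic.

Let $H$ belong to the cone of Definition 1. By homogeneity, assume that $\sqrt\nu\|H\|_\sharp=1/26$. Lemma 1(iii) then shows that Lemma 6 applies to $H$. Put

$$\tau:=468\sqrt\nu\|H\|_\flat,\qquad a:=\sum_\Omega\min\{|H_{ij}|,\sqrt\nu\|H\|_\flat\},\qquad \xi_{ij}:=\frac{H_{ij}^2}{49w_{ij}}.$$

Let $H^\circ$ be obtained from $H$ by setting to zero the lines of weight greater than $\tau$. There are at most $9/\tau$ such lines, so $\sqrt\nu\|H-H^\circ\|_\sharp\le9/468=1/52$. Hence $\sqrt\nu\|H^\circ\|_\sharp\ge1/52$.

Split $H^\circ=R+C$ by placing an entry in $R$ if $x_i\ge y_j$, and in $C$ otherwise. The Cauchy–Schwarz inequality and (14) give

$$\frac1{52^2\nu}\le\|H^\circ\|_\sharp^2\le9\Big(\sum_i\frac{\|R_i\|_2^2}{x_i}+\sum_j\frac{\|(C^\top)_j\|_2^2}{y_j}\Big)=441\sum_{w_{ij}\le\tau}\xi_{ij}. \tag{18}$$

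Every term of the last sum satisfies $\xi_{ij}\le w_{ij}\le\min\{\tau,1\}$. If $\xi_{ij}>4^{-L}$, let $\eta$ be the largest element of $\Lambda$ strictly below $\xi_{ij}$. Then $\xi_{ij}\le4\eta$ and $\eta\le\tau$, and $(i,j)\in J_\eta$ by (15). The other terms sum to at most $n^24^{-L}\le1$. Therefore

$$\sum_{w_{ij}\le\tau}\xi_{ij}\le1+4\sum_{\eta\in\Lambda,\ \eta\le\tau}\eta|J_\eta|. \tag{19}$$

The second inclusion in (15) gives

$$\sum_{\eta\in\Lambda,\ \eta\le\tau}\eta|J_\eta\cap\Omega|\le\frac43\sum_\Omega\min\{|H_{ij}|,\tau\}\le624\,a. \tag{20}$$

Combining (17)–(20) with the length bound in (15), we find

$$\frac1{441\cdot52^2\,\nu}\le1+\frac4p\big(1248\,a+44\cdot1272\log n\big).$$

Since $p\le1$ and $n\ge2$, it follows that $p/\nu\le K(a+\log n)$ for a universal constant $K$. With $c_1=2K$ we obtain $a\ge p/(2K\nu)$. The ratio in Definition 1 equals $26a$, so we may take $c_2=K$. ∎

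Theorem 1 and Proposition 2 together give our main result.

**Theorem 2.** *Let $M$ satisfy (2) and let $p\ge c_1\nu\log n$. With probability at least $1-n^{-10}$ over $\Omega$, the following statements hold simultaneously for all $\lambda$ and $d$ with*

$$\lambda\ge c_2\nu/p,\qquad 4\lambda d\le1,$$

*all $d$-sparse sets $\Gamma$, all sets $O$ satisfying (3), all errors $Z$ and all penalties $f$.*

(i) *If $Z$ vanishes outside $\Gamma$, then $M$ is the unique minimizer of $\Phi_f$. In particular, it is the unique solution of $(\mathrm P_{q,\lambda})$ for every $q\in[0,1]$.*

(ii) *Every $\hat X$ with $\Phi_f(\hat X)\le\Phi_f(M)$ satisfies, for every integer $k\ge1$,*

$$k\,f\Big(\frac{e_k(\hat X-M)}{\sqrt{\nu k}}\Big)\le8\lambda\sum_{O\setminus\Gamma}f\Big(\frac{|Z_{ij}|}\nu\Big). \tag{21}$$

*Proof.* On the event of Proposition 2, every such $\lambda$ satisfies $\lambda\phi(\Omega)\ge12$. Both statements then follow from Theorem 1. ∎

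For the convex program, the tuning parameter can be chosen from $d$ alone.

**Corollary 1.** *Let $p\ge c_1\mu r\log n/n$ and $1\le d\le pn/(4c_2\mu r)$. With probability at least $1-n^{-10}$, the program $(\mathrm P_{1,\lambda})$ with $\lambda=1/(4d)$ recovers $M$ exactly, for every way of falsifying or hiding at most $d$ sampled entries in each line.*

Taking $f(s)=s^q$ in (21) gives the following bounds.

**Corollary 2.** *On the event of Theorem 2, let $\lambda=c_2\nu/p$ and $4\lambda d\le1$. Let $\Gamma$ be $d$-sparse and satisfy (3), and let $\hat X$ solve $(\mathrm P_{q,\lambda})$. If $0<q\le1$, then for every $k\ge1$,*

$$e_k(\hat X-M)\le\sqrt{\frac k\nu}\,\Big(\frac{8c_2\nu}{pk}\sum_{O\setminus\Gamma}|Z_{ij}|^q\Big)^{1/q}.$$

*If $q=0$ and $Z$ has $m$ nonzero entries in $O\setminus\Gamma$, then $\hat X$ equals $M$ outside at most $8c_2m\nu/p$ lines.*

**Remark 2.** (i) Error patterns fixed before sampling, as in [9, 28], are a special case. If such a pattern has at most $d/(2p)$ positions in each line, then by the Chernoff bound its intersection with $\Omega$ is $d$-sparse with probability at least $1-2ne^{-d/6}$.

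(ii) The proofs apply to rectangular matrices, with $n$ the larger dimension and $\nu$ any common bound on $\|U_i\|_2^2$ and $\|V_j\|_2^2$. We have not optimized the constants.

The sampling rate in Theorem 2 matches the lower bound of [5]. Our last result shows that the corruption level and the bound (21) are optimal as well.

**Proposition 3.** *Suppose that $b=1/\nu$ is an integer, and let $O=\Omega$. In each of the following statements, the two matrices have rank $r$, satisfy (2) and do not depend on $\Omega$.*

(i) *If $d\ge2p/\nu$, there are two distinct matrices that, with probability at least $1-e^{-p/(3\nu)}$, produce the same observations under errors with $d$-sparse support.*

(ii) *Let $f$ be a penalty, $z>0$ and $1\le k\le rb/4$, and put $\Xi=8k(p/\nu)f(z/\nu)$. There are two matrices that, with probability at least $1-e^{-p/(3\nu)}$, produce the same observations under errors with $\sum_Of(|Z_{ij}|/\nu)\le\Xi$. For every estimate $\hat X$, the left side of (21) is at least $\nu\,\Xi/(16p)$ for one of them.*

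*Proof.* Let $M$ be block diagonal with $r$ blocks of size $b\times b$ whose entries all equal $z/2$, padded with zeros. Obtain $M'$ by changing the signs of the first $m\le rb$ rows. Both matrices satisfy (2). They differ by $z$ at $mb$ positions, at most $b$ of which lie in any line.

By the Chernoff bound, at most $2mpb$ of these positions lie in $\Omega$, with probability at least $1-e^{-pb/3}$. Error-free observations of $M$ are then observations of $M'$ with at most $2mp/\nu$ errors of size $z$. Taking $m=1$ proves (i).

For (ii), take $m=4k$. Deleting fewer than $2k$ lines leaves at least $2kb$ of the positions at which the matrices differ. By the triangle inequality,

$$e_k(\hat X-M)+e_k(\hat X-M')\ge z\sqrt{2k/\nu}.$$

One of these two terms is at least $\frac z2\sqrt{k/\nu}$. For the corresponding matrix, concavity shows that the left side of (21) is at least

$$kf\Big(\frac z{2\nu}\Big)\ge\frac k2f\Big(\frac z\nu\Big)=\frac{\nu\,\Xi}{16p}. \qquad ∎$$

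## References

1. R. Bhatia. *Matrix Analysis*. Springer, 1997.
2. P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.
3. E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
4. E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.
5. E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory* 56, 2010.
6. V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.
7. Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61, 2015.
8. Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inform. Theory* 59, 2013.
9. Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.
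10. P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
11. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
12. Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.
13. L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inform. Theory* 66, 2020.
14. S. Foucart. Concave Mirsky inequality and low-rank recovery. *SIAM J. Matrix Anal. Appl.* 39, 2018.
15. E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
16. I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
17. D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57, 2011.
18. C. Kümmerle and C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. *ICML*, 2021.
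19. Xiaodong Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.* 37, 2013.
20. Xin Li, Y. Hu, C. Li, X. Yang and T. Jiang. Sparse estimation via $\ell_q$ optimization method in high-dimensional linear regression. arXiv:1911.05073, 2019.
21. N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
22. P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 2015.
23. F. Nie, H. Wang, X. Cai, H. Huang and C. Ding. Robust matrix completion via joint Schatten $p$-norm and $\ell_p$-norm minimization. *ICDM*, 2012.
24. F. Shang, J. Cheng, Y. Liu, Z.-Q. Luo and Z. Lin. Bilinear factor matrix norm minimization for robust PCA: algorithms and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 40, 2018.
25. S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3, 2009.
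26. J. Wright, A. Ganesh, S. Rao, Y. Peng and Y. Ma. Robust principal component analysis: exact recovery of corrupted low-rank matrices via convex optimization. *NeurIPS*, 2009.
27. H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
28. X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.
29. C. You, Z. Zhu, Q. Qu and Y. Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. *NeurIPS*, 2020.
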